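# PSEUDO-CONVEX LYAPUNOV FUNCTIONS AND STABILITY UNDER DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which systems $\dot x=f(x)$, with $f$ locally Lipschitz and $f(0)=0$, have a strict global Lyapunov function that is continuously differentiable and pseudo-convex. Such a function exists if and only if a $C^\infty$ convex one exists. This in turn holds if and only if $u_t=\Delta u+f(u)$ is input-to-state stable in the maximum norm, uniformly over all bounded Lipschitz domains, when values are prescribed on part of the boundary and there is no flux through the rest. It is enough to test plane polygons. A further equivalent condition involves only the values of $f$ on finite sets, and it yields the best gain through a duality without gap. We also show that every domain-independent bound for these boundary problems comes from a convex invariant set, and we prove a converse Lyapunov theorem for the no-flux problem in a convex trapping region. When groups of components have independent, space-dependent diffusion coefficients, the same results hold with products of convex sets.

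## 1. Introduction

Let $f:E^m\to E^m$ be locally Lipschitz with $f(0)=0$, and consider

$$\dot x=f(x).\tag{1.1}$$

A prime denotes transposition. Following Mangasarian [11], a differentiable function $\theta$ is *pseudo-convex* if $(y-x)'\nabla\theta(x)\ge0$ implies $\theta(y)\ge\theta(x)$. Differentiable convex functions are pseudo-convex. Pseudo-convex functions on a Euclidean space are quasi-convex [11, Property 2], so their sublevel sets are convex and

$$\theta(y)\le\theta(x)\quad\text{implies}\quad(y-x)'\nabla\theta(x)\le0.\tag{1.2}$$

To treat equal and unequal diffusion together, we divide the coordinates into $q$ fixed groups, $x=(x_1,\dots,x_q)$. The principal case is $q=1$. Let $|x|$ be the largest of the Euclidean lengths of the $x_b$, let $B_r=\{x:|x|\le r\}$, and let $|S|=\max_{x\in S}|x|$. A *box* is a product $K_1\times\dots\times K_q$ of nonempty compact convex sets. The smallest box containing a compact set $S$ is denoted by $[S]$. For $q=1$, a box is any nonempty compact convex set and $[S]$ is the convex hull.

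Let $K$ be $E^m$ or a box containing $0$. We call $V(x)=\max_bV_b(x_b)$ a *pseudo-convex Lyapunov function on $K$* if each $V_b$ is $C^1$ and pseudo-convex on its whole coordinate space, vanishes at $0$, is positive elsewhere and tends to infinity at infinity, and if

$$f_b(x)'\nabla V_b(x_b)<0\quad\text{whenever } x\in K,\ x\ne0,\ V_b(x_b)=V(x).\tag{1.3}$$

For $q=1$ this is the usual inequality $f'\nabla V<0$. We call $V$ *smooth and convex* if each $V_b$ is $C^\infty$ and convex. Put

$$\nu(r)=\max_{B_r}V,\qquad \rho(s)=\max\{|x|:V(x)\le s\},\qquad \gamma_V(r)=\rho(\nu(r)).$$

These functions tend to zero with their arguments.

A *reactor* consists of a bounded Lipschitz domain $\Omega$ of any dimension, a closed set $\Gamma\subset\partial\Omega$ called the *inlet*, and measurable functions $d_1,\dots,d_q$ on $\Omega$ that lie between positive constants. Given $u^0\in H^1\cap L^\infty(\Omega;E^m)$, its equations are

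$$\partial_tu_b=\operatorname{div}(d_b\nabla u_b)+f_b(u),\qquad u(0)=u^0,\qquad u=u^0\text{ on }\Gamma,\tag{1.4}$$

with no flux through the rest of the boundary. Solutions are bounded weak solutions in $H^1((0,T)\times\Omega)$, and statements about their values hold almost everywhere in $\Omega$. We use the standard facts that solutions exist locally, are unique, and continue as long as they stay bounded. These follow from [4] by truncation of $f$ and the maximum principle.

A reactor is *closed* if $\Gamma$ is empty. It is *plane* if $\Omega$ is a simply connected polygon in $E^2$, $d_1\equiv1$, and the other $d_b$ are piecewise constant. For $q=1$, the equation of a plane reactor is $u_t=\Delta u+f(u)$.

A *network* has finitely many *cells* and *reservoirs*, with states $x^j\in E^m$. The reservoir states are constant and serve as inlet values. Each cell $i$ obeys

$$\dot x^i_b=f_b(x^i)+\sum_ja^b_{ij}(x^j_b-x^i_b),\tag{1.5}$$

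where the rates $a^b_{ij}\ge0$ are constant.

Adapting Sontag's term [17], we call a family of reactors or networks *uniformly input-to-state stable* if there are functions $\beta,\gamma$, common to the family, with the following property. For $0<r\le R$, every solution with initial values in $B_R$ and inlet values in $B_r$ has, at time $t$, all its values in the ball of radius

$$\max\{\beta(R,t),\gamma(r)\}.\tag{1.6}$$

Here $\beta(R,t)$ is nonincreasing in $t$ and tends to $0$ as $t\to\infty$, while $\beta(r,0)$ and the *gain* $\gamma(r)$ tend to $0$ as $r\to0$.

Our last definition involves no differential equation. A nonempty finite set $X$ is an *$(\varepsilon,r)$-pattern* if for every $x\in X$ there are $y\in[X\cup B_r]$ and $a\ge0$ such that

$$|f(x)+a(y-x)|\le\varepsilon.\tag{1.7}$$

Let $\sigma_K(r)$ be the supremum of all finite limits of $|X^k|$, where the $X^k\subset K$ are $(\varepsilon_k,r)$-patterns and $\varepsilon_k\to0$. We write $\sigma$ when $K=E^m$. Each interior point of $B_r$ forms a $(0,r)$-pattern, so $\sigma(r)\ge r$.

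Mangasarian [11, Theorem 3] used pseudo-concavity to obtain a sufficient condition for stability, with the convex Lyapunov function $\frac12x'x$. We ask exactly which systems can be treated by convex or pseudo-convex Lyapunov functions. The converse theorems of Massera and Kurzweil (see [10]) give no convexity. A convex converse theorem is known for linear differential inclusions [12]. For nonlinear systems, Jongeneel and Schwan [8] found the necessary condition $f(x)\ne\lambda x$ for $x\ne0$, $\lambda\ge0$. For $q=1$, this excludes the nonzero one-point $(0,0)$-patterns.

It is also classical that convex invariant sets, convex Lyapunov functions and contracting rectangles carry estimates from (1.1) to (1.4) [5], [15], [16], [18]. Without such a device, even equal diffusion can cause blow-up [19]. Chueh, Conley and Smoller [5] showed that a region which is already known to be invariant under diffusion must have a convex shape.

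We prove that these methods are complete for estimates that do not depend on the reactor. Theorem 1 characterizes the existence of a pseudo-convex Lyapunov function by patterns. Theorem 2, the main result, constructs a smooth convex Lyapunov function from the stability of (1.4) alone. Theorem 3 constructs an invariant box from a bound alone, and Theorem 4 treats closed reactors. We know of no earlier characterization of this kind for nonlinear $f$.

## 2. Properties of pseudo-convex Lyapunov functions and applications

We begin with the classical direction, in the form needed here.

**PROPERTY 0.** (a) *If a box $K$ is forward invariant for* (1.1), *then every reactor solution with initial values in $K$ stays in $K$.*

(b) *Let $V$ be a smooth convex Lyapunov function on $K$. There is a function $\beta$ as in* (1.6) *such that every reactor solution with values in $K$ obeys* (1.6) *with $\gamma=\gamma_V$. The value $r=0$ is allowed.*

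*Proof.* (a) Let $\pi=(\pi_1,\dots,\pi_q)$ be the projection onto $K$. Test (1.4) with $u_b-\pi_bu_b$. The diffusion term is dissipative because $\pi_b$ is nonexpansive. Invariance gives $(u_b-\pi_bu_b)'f_b(\pi u)\le0$. Hence $I=\sum_b\int|u_b-\pi_bu_b|^2$ satisfies $\dot I\le CI$, and so $I\equiv0$.

(b) By compactness there is a locally Lipschitz function $\alpha$ on $[0,\infty)$, zero at $0$ and positive elsewhere, such that the left side of (1.3) is at most $-\alpha(V(x))$. Let $\dot s=-\alpha(s)$ with $s(0)=\nu(R)$, and put

$$\ell(t)=\max\{s(t),\nu(r)\}>0,\qquad z_b=(V_b(u_b)-\ell)_+ .$$

The functions $z_b$ vanish initially and on $\Gamma$. Test (1.4) with $z_b\nabla V_b(u_b)$. The diffusion term is dissipative by convexity, so

$$\frac12\frac d{dt}\int z_b^2\le\int z_b\,\big(f_b(u)'\nabla V_b(u_b)-\dot\ell\,\big).\tag{2.1}$$

At a point where $z_b>0$, shrink radially each $u_c$ with $z_c>0$ until $V_c=\ell$. This gives $x\in K$ with $V_b(x_b)=V(x)=\ell$. By convexity, $|u_c-x_c|\le|x_c|z_c/\ell$. Also

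$$f_b(x)'\nabla V_b(x_b)\le-\alpha(\ell)\le\dot\ell .$$

On a bounded time interval, the right side of (2.1) is therefore at most $C\sum_c\int z_c^2$. Gronwall's inequality gives $V(u)\le\ell$. Take $\beta(R,t)=\rho(s(t))$. ∎

**PROPERTY 1.** *If $V$ is a pseudo-convex Lyapunov function on $K$, then $\sigma_K(r)\le\gamma_V(r)$ for $r\ge0$.*

*Proof.* Fix $\gamma_V(r)<R_1\le R_2$, and let $X\subset K$ be an $(\varepsilon,r)$-pattern with $R_1\le|X|\le R_2$. Let $x$ maximize $V$ on $X$. Then $V(x)>\nu(r)$, so the box $\{V\le V(x)\}$ contains $[X\cup B_r]$. Choose $b$ with $V_b(x_b)=V(x)$. By (1.2) and (1.7),

$$f_b(x)'\nabla V_b(x_b)\ge-\varepsilon|\nabla V_b(x_b)|.$$

Here $|x|\le R_2$ and $V(x)\ge\min_{|z|\ge R_1}V(z)>0$. By (1.3) and compactness, $\varepsilon$ has a positive lower bound independent of $X$. ∎

For boxes $K,Q$ and $h>0$, write $K\to_hQ$ if

$$Q\subset K,\qquad 0\in\operatorname{int}Q,\qquad x+hf(x)\in\operatorname{int}Q\ \text{ for all }x\in K.$$

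Write $K\to Q$ if this holds for some $h$. A *chain* is a finite sequence of one or more consecutive arrows. We need two observations.

*Intersection.* If $K\to_hQ$ and $P\to_hP$, then $K\cap P\to_hQ\cap P$. This is immediate.

*Refinement.* If $K\to_hQ$ and $0<\tau<1$, then $Q\to_{\tau h}Q$, and there is a chain from $K$ to $Q$ whose steps all equal $\tau h$. The first assertion follows from

$$x+\tau hf(x)=(1-\tau)x+\tau(x+hf(x)).$$

The same identity shows that the boxes $K^k=(1-\tau)^kK+(1-(1-\tau)^k)Q$ satisfy $K^k\to_{\tau h}K^{k+1}$. They converge to $Q$, so by compactness $K^k\to_{\tau h}Q$ for large $k$.

**PROPERTY 2.** *Let $K^i\to K^{i-1}$ for all $i\le0$, with $\bigcap K^i=\{0\}$, and let $\lambda>1$. Then there are a smooth convex Lyapunov function $V$ on $K^0$ and numbers $t_i$ such that*

$$K^i\subset\{V\le t_i\}\subset\lambda K^i.\tag{2.2}$$

*If $K^i\to K^{i-1}$ for all integers $i$, and every ball lies in some $K^i$, then $V$ can be taken to be a Lyapunov function on $E^m$, with* (2.2) *for all $i$.*

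*Proof.* Let $h_i$ be the step of $K^i\to K^{i-1}$. Choose $1<\lambda_i<\lambda$ such that

$$x+h_if(x)\in K^{i-1}\quad\text{for }x\in\lambda_iK^i.\tag{2.3}$$

There is a $C^\infty$ convex function $W^i_b\ge0$ that vanishes exactly on $K^i_b$ [2]. Indeed, let $\chi\ge0$ be $C^\infty$, convex, and zero exactly on $(-\infty,0]$. Describe $K^i_b$ by countably many affine inequalities $l_k\le0$, and sum the functions $\chi(l_k)$ with rapidly decreasing positive weights. After multiplication by a constant, $W^i_b>1$ outside $\lambda_iK^i_b$.

We define $V_b=\sum_jt_jW^j_b$ with the following positive coefficients. Put $t_0=1$. For $j=-1,-2,\dots$ in turn, take $t_j\le t_{j+1}/2$ so small that, for every $b$,

- $t_jW_b^j\le t_{j+1}/2$ on $K^0_b$;
- all derivatives of $t_jW^j_b$ of order at most $|j|$ are bounded by $2^j$ on the ball of radius $|j|$.

The sum over $j\le0$ is then smooth and convex, and for $i\le0$,

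$$\sum_{j<i}t_jW^j_b\le t_i\quad\text{on }K^i_b.\tag{2.4}$$

If positive indices occur, choose $t_i\ge2t_{i-1}$ successively so that (2.4) continues to hold. The added terms form a locally finite sum.

Each $V_b$ is convex and vanishes only at $0$, so it tends to infinity. The terms with $j\ge i$ vanish on $K^i_b$. Hence $K^i\subset\{V\le t_i\}\subset\lambda_iK^i$.

Let $x\ne0$ belong to $\bigcup K^i$. Choose $i$ with $t_{i-1}<V(x)\le t_i$. Then (2.3) applies to $x$. If $V_b(x_b)=V(x)$, convexity gives

$$h_if_b(x)'\nabla V_b(x_b)\le V_b(x_b+h_if_b(x))-V_b(x_b)\le t_{i-1}-V(x)<0.\qquad∎$$

The next property produces chains from the absence of patterns. Its proof uses a nonlinear form of the convex hull iteration that Brayton and Tong [3] applied to sets of matrices.

**PROPERTY 3.** (a) *If $r>0$ and $\sigma(r)<\infty$, there is a box $P\supset B_r$ with $P\to P$.*

(b) *Let $P\to P$, $B_r\subset P$, $r\ge0$, and $R_1>\max\{r,\sigma_P(r)\}$. Then there is a chain from $P$ to a box $Q$ with $B_r\subset Q\subset B_{R_1}$.*

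*Proof.* Given $R,\varepsilon>0$, let $M=\max_{B_R}|f|$. Take $h>0$ so small that $h(M+\varepsilon)\le1$ and

$$|f(x)-f(y)|\le\varepsilon\quad\text{if }y\in B_R,\ |x-y|\le h(M+\varepsilon).$$

For a box $K$ define

$$F(K)=\{y+hf(y)+z:\ y\in K,\ |z|\le h\varepsilon\},\qquad\Phi(K)=[B_r\cup F(K)].$$

Both maps preserve inclusion and are continuous in the Hausdorff metric.

*Claim. If $K\subset B_R$ and $K\subset\Phi(K)$, there is a $(3\varepsilon,r)$-pattern $X\subset F(K)$ with $\max\{|X|,r\}=|\Phi(K)|$.*

Let $X$ be a finite $h\varepsilon$-net in $F(K)$ that includes a point of greatest norm. The equality of norms holds because balls are boxes. Moreover $\Phi(K)\subset[X\cup B_r]+B_{h\varepsilon}$. Write $x\in X$ as $y+hf(y)+z$, as in the definition of $F(K)$. Since $y\in K\subset\Phi(K)$, there is $y^*\in[X\cup B_r]$ with $|y^*-y|\le h\varepsilon$. Then

$$|f(x)+h^{-1}(y^*-x)|\le|f(x)-f(y)|+2\varepsilon\le3\varepsilon,$$

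which proves the claim.

(a) Take $R_1>\sigma(r)$ and $R=R_1+1$. Choose $\varepsilon$ so that no $(3\varepsilon,r)$-pattern has $R_1\le|X|\le R$. The boxes $K^0=B_r$, $K^{k+1}=\Phi(K^k)$ increase. If $|K^k|<R_1$, then $|K^{k+1}|\le R$, and the claim forces $|K^{k+1}|<R_1$. The closure $P$ of their union is therefore a box. It satisfies $F(P)\subset P$, so $P\to_hP$.

(b) Take $R=|P|$. Choose $\varepsilon$ so that no $(3\varepsilon,r)$-pattern in $P$ has $|X|\ge R_1$. Since $P\to P$, there are $h_0,\varepsilon_0>0$ such that $x+h_0(f(x)+z)\in P$ for $x\in P$ and $|z|\le\varepsilon_0$. We may take $\varepsilon\le\varepsilon_0$ and $h\le h_0$. Convexity then gives $\Phi(P)\subset P$.

The boxes $K^0=P$, $K^{k+1}=\Phi(K^k)$ decrease. They contain $B_r$, and they contain $B_{h\varepsilon}$ because $f(0)=0$. Thus $K^k\to_hK^{k+1}$. Their intersection is a fixed point of $\Phi$, so by the claim its norm is less than $R_1$. Take $Q=K^k$ with $k$ large. ∎

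We next show that plane reactors can imitate every network, including networks with one-way coupling. The reduction of domains with thin channels to ordinary differential equations is due to Hale and Vegas [7] and Morita [13]. We prove the version that we need.

**PROPERTY 4.** *Let $S$ be a box, let $S_0\subset S$, and let $Z_t$, $t\ge0$, be a nonincreasing family of compact sets. Suppose that every solution of a plane reactor with initial values in $S$ and inlet values in $S_0$ has its values at time $t$ in $Z_t$, as long as it exists. Then every network solution with such data exists for all $t\ge0$ and has its cell states in $Z_t$. If $S_0$ is empty, the statement refers to closed reactors and to networks without reservoirs.*

*Proof.* The reactor solutions in question are bounded, hence global. Alter $f$ outside a ball containing $Z_0$ so that it becomes bounded and globally Lipschitz. This changes none of those solutions, and it suffices to prove the conclusion for the altered $f$. By continuous dependence we may assume that all rates are positive. Fix $T>0$ and a cell, numbered $1$.

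*Step 1: from the network to a tree with symmetric coupling.* Fix $N\ge1$ and $\eta>0$. The vertices of depth $k\le N$ are the sequences $v=(1,i_1,\dots,i_k)$ in which every entry, except possibly the last, is a cell. Let $i(v)$ be the last entry. Call $v$ a *chamber* if $i(v)$ is a cell. A chamber of depth $k<N$ has the children $(v,j)$, where $j$ ranges over all cells and reservoirs.

Give a chamber of depth $k$ the mass $\mu_v=\eta^{-k}$. For a child $w$ of $v$, put $c^b_{vw}=c^b_{wv}=\mu_va^b_{i(v)i(w)}$. At the chambers consider

$$\mu_v\dot y^v_b=\mu_vf_b(y^v)+\sum_{w\text{ adjacent to }v}c^b_{vw}(y^w_b-y^v_b),\qquad y^v(0)=x^{i(v)}(0).\tag{2.5}$$

At the other vertices, hold $y^v$ equal to the reservoir state $x^{i(v)}$.

After division by $\mu_v$, the terms from the children have the rates of (1.5), and the term from the parent has a factor $\eta$. As $\eta\to0$, the solution therefore converges uniformly on $[0,T]$ to that of the system without parent terms. For the latter system, let $e_k$ be the largest value of $|y^v-x^{i(v)}|$ at depth $k$. With $C$ independent of $N$,

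$$e_N\le C,\qquad e_k(t)\le C\int_0^t(e_k+e_{k+1})\quad(k<N).$$

Gronwall's inequality gives $e_k(t)\le Ce^{CT}\int_0^te_{k+1}$, and so $e_0\le C(CTe^{CT})^N/N!$. By taking first $N$ large and then $\eta$ small, we make the root component of (2.5) uniformly close to $x^1$. It remains to show, for fixed $N$ and $\eta$, that this component lies in $Z_t$ for $t<T$.

*Step 2: from the tree to a polygon.* Assign a closed horizontal interval $I_v$ to each vertex, so that the intervals of the children of $v$ are disjoint and interior to $I_v$. Represent a chamber $v$ by a rectangle $\Omega_v$ of area $\mu_v$ with horizontal projection $I_v$. Place its top one unit below the bottom of its parent.

Let $D$ be large. For each child $w$ of $v$, attach to the bottom of $\Omega_v$ a vertical channel of length $1$ and width $c^1_{vw}/D$, centered on $I_w$. If $w$ is not a chamber, the lower end of the channel belongs to $\Gamma$. The interior $\Omega$ of the resulting union is a simply connected polygon. Put $d_b=D$ in the chambers and $d_b=Dc^b_{vw}/c^1_{vw}$ in the channels. Then $d_1\equiv D$, and dilation by $D^{-1/2}$ turns this into a plane reactor.

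Let $\psi_v$ equal $1$ on the chamber or inlet segment of $v$, equal $0$ on all the others, and vary affinely along the channels. Let $u$ be the solution with $u^0=\sum_v\psi_vy^v(0)$. These initial values lie in $S$ and the inlet values lie in $S_0$, so $u(t)$ has its values in $Z_t$.

In what follows, constants are independent of $D$. The integrals $\int d_b|\nabla u_b^0|^2$ do not depend on $D$. Testing (1.4) with $u-u^0$ therefore gives

$$\int_0^T\!\!\int_{\Omega_v}|\nabla u|^2\le C/D.\tag{2.6}$$

Let $\bar u^v$ be the mean of $u$ on $\Omega_v$. Let $u^{vw}$ be its mean across the end at $v$ of the channel joining $v$ and $w$. Hölder's inequality, the trace embedding $H^1(\Omega_v)\to L^4(\partial\Omega_v)$ and Poincaré's inequality give

$$|u^{vw}-\bar u^v|\le CD^{1/4}\|\nabla u\|_{L^2(\Omega_v)}.$$

By (2.6), this difference is $O(D^{-1/4})$ in $L^2(0,T)$. At an inlet, the mean across the channel is exactly the reservoir state.

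For a chamber $v$, testing (1.4) with $\psi_v$ gives

$$\frac d{dt}\int\psi_vu_b=\int\psi_vf_b(u)+\sum_{w\text{ adjacent to }v}c^b_{vw}(u_b^{wv}-u_b^{vw}).$$

The channels have area $O(1/D)$. Also $u-\bar u^v$ is $O(D^{-1/2})$ in $L^2((0,T)\times\Omega_v)$. Hence the $\bar u^v$ satisfy the integrated form of (2.5) with error $O(D^{-1/4})$. By Gronwall's inequality, $\bar u^v\to y^v$ uniformly as $D\to\infty$. Consequently $u\to y^v$ in $L^2((0,T)\times\Omega_v)$.

For $s\ge t$, the values of $u(s)$ lie in $Z_t$. Thus $y^v(s)\in Z_t$ for almost every $s\in(t,T)$, and continuity gives $y^v(t)\in Z_t$. ∎

**PROPERTY 5.** *Let $X$ be an $(\varepsilon,r)$-pattern. There is a network whose cells start at the points of $X\cup\{0\}$ and whose reservoirs lie in $B_r$, with no reservoirs if $r=0$, such that*

$$|x^i(t)-x^i(0)|\le\varepsilon te^{Lt}\tag{2.7}$$

*as long as the cell states stay in a ball on which $f$ has Lipschitz constant $L$.*

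*Proof.* In (1.7), express each $y_b$ as a convex combination of the $b$th components of finitely many points of $X\cup B_r$. This defines rates for which all initial velocities have norm at most $\varepsilon$. Give the cell at $0$ zero rates. It stays at $0$, and it replaces the reservoir when $r=0$.

Put $e^i=x^i(t)-x^i(0)$ and $e=\max_i|e^i|$. For any pair $(i,b)$ attaining the maximum, $(e^i_b)'(e^j_b-e^i_b)\le0$ for every $j$. The upper right derivative of $e$ is therefore at most $Le+\varepsilon$, whatever the rates may be. This gives (2.7). ∎

**THEOREM 1.** (*Existence and duality theorem*). *The following are equivalent.*

(i) *There is a pseudo-convex Lyapunov function on $E^m$.*

(ii) *There is a smooth convex Lyapunov function on $E^m$.*

(iii) *$\sigma(r)<\infty$ for all $r>0$, and $\sigma(r)\to0$ as $r\to0$.*

*When they hold, for every $r>0$,*

$$\sigma(r)=\inf_V\gamma_V(r),\tag{2.8}$$

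*where the infimum may be taken over either class of Lyapunov functions.*

*Proof.* Clearly (ii) implies (i). Property 1 shows that (i) implies (iii) and that $\sigma\le\gamma_V$.

Assume (iii). Fix $r_0>0$ and $r_1>\sigma(r_0)$. Extend these to a sequence $r_j$, indexed by all integers, such that $r_{j+1}>\sigma(r_j)$, $r_j\to0$ as $j\to-\infty$, and $r_j\to\infty$ as $j\to\infty$.

By Property 3(a), there is a box $P^j\supset B_{r_{j+2}}$ with $P^j\to P^j$. By Property 3(b), a chain leads from $P^j$ to a box $Q^j$ with

$$B_{r_j}\subset Q^j\subset B_{r_{j+1}}.$$

In particular, $Q^j\subset Q^{j+1}\subset P^j$. Since $Q^{j+1}$ ends a chain, $Q^{j+1}\to_hQ^{j+1}$ for all small $h$. Refine the chain from $P^j$ to $Q^j$ so that all its steps equal one such $h$, and intersect its members with $Q^{j+1}$. The result is a chain from $Q^{j+1}$ to $Q^j$.

Join these chains and apply Property 2. This proves (ii). Applied to the member $Q^0$, (2.2) gives $\gamma_V(r_0)\le\lambda r_1$. Since $\lambda>1$ and $r_1>\sigma(r_0)$ were arbitrary, (2.8) follows. ∎

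Only the continuity of $f$ and the equality $f(0)=0$ were used in Theorem 1.

**THEOREM 2.** (*Converse stability theorem*). *The following are equivalent.*

(i) *There is a pseudo-convex Lyapunov function on $E^m$.*

(ii) *The family of all reactors is uniformly input-to-state stable.*

(iii) *The family of plane reactors is uniformly input-to-state stable.*

(iv) *The family of all networks is uniformly input-to-state stable.*

*When they hold, for each of the three families and each $r>0$, the infimum of $\gamma(r)$ over all admissible pairs $(\beta,\gamma)$ equals $\sigma(r)$.*

*Proof.* By Theorem 1 and Property 0(b), (i) implies (ii), with gain $\gamma_V$ for any smooth convex Lyapunov function $V$. Clearly (ii) implies (iii). Property 4, with $S=B_R$ and $S_0=B_r$, shows that (iii) implies (iv) with the same $\beta$ and $\gamma$.

Assume (iv). Let $X^k$ be $(\varepsilon_k,r)$-patterns with $\varepsilon_k\to0$ and $|X^k|\to R_0<\infty$. Take $R>\max\{R_0,r\}$. For large $k$, the network solutions of Property 5 stay in one fixed ball by (1.6). Hence, with $L$ independent of $k$ and $t$,

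$$|X^k|\le\max\{\beta(R,t),\gamma(r)\}+\varepsilon_kte^{Lt}.$$

Let $k\to\infty$ and then $t\to\infty$. We obtain $R_0\le\gamma(r)$, and so $\sigma\le\gamma$. Theorem 1 now gives (i). The last assertion follows from (2.8). ∎

For $q=1$, Theorems 1 and 2 say that a convex Lyapunov function exists exactly when $u_t=\Delta u+f(u)$ is input-to-state stable uniformly in the shape of the domain. For $q=m$, the sublevel sets of $V$ are contracting rectangles in the sense of [15]. Such rectangles are therefore necessary when the diffusion coefficients may be arbitrary functions of position.

We turn to bounds without decay. For networks with $q=1$, the idea of the next proof is that of the attainable region in reactor design [6].

**THEOREM 3.** (*Converse invariance theorem*). *Let $S$ be a box and $Z$ a compact set. All solutions of plane reactors with initial values in $S$ stay in $Z$ if and only if there is a box $K$, forward invariant for* (1.1), *with $S\subset K\subset Z$.*

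*Proof.* Sufficiency is Property 0(a). For necessity, Property 4 shows that all networks with data in $S$ stay in $Z$. Let $A$ be the set of all limits, as $t\to\infty$, of convergent cell or reservoir states in such networks. Let $K$ be its closure. Then $S\subset K\subset Z$. Let $L>0$ be a Lipschitz constant and $M$ a bound for $f$ on a ball containing $Z$.

Take a finite set $Y\subset A$, a point $y\in[Y]$, and $0<h<1/L$. Place networks realizing the points of $Y$ side by side. Add one cell, starting in $S$, that is fed by them and feeds none of them. Its rates can be chosen so that

$$\dot x=f(x)+h^{-1}(y(t)-x),\qquad y(t)\to y.$$

This cell stays in $Z$. For every $s>0$, the upper right derivative of $\delta(t)=|x(t+s)-x(t)|$ is at most

$$-(h^{-1}-L)\delta(t)+h^{-1}|y(t+s)-y(t)|.$$

Thus $\delta(t)\to0$ uniformly in $s$, and $x(t)$ converges. Its limit $x\in A$ satisfies $x=y+hf(x)$.

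By compactness, for every $y\in[K]$ and $0<h<1/L$ there is $x\in K$ with $x=y+hf(x)$. Letting $h\to0$ gives $y\in K$, so $K$ is a box. Moreover,

$$\operatorname{dist}(y+hf(y),K)\le h|f(y)-f(x)|\le LMh^2.$$

Nagumo's theorem [14] states that a closed set is forward invariant for a locally Lipschitz field if this distance is $o(h)$ at each of its points. Hence $K$ is forward invariant. ∎

In a trapping region, inlets are not needed. For $q=1$, the hypothesis of the next theorem says that $K$ is a compact convex neighborhood of $0$ and that $f$ points strictly inward on its boundary.

**THEOREM 4.** (*Closed reactors*). *Let $K$ be a box with $K\to K$. The following are equivalent.*

(i) *There is a pseudo-convex Lyapunov function on $K$.*

(ii) *There is a smooth convex Lyapunov function on $K$.*

(iii) *The solutions of closed reactors with initial values in $K$ tend to zero in the maximum norm, uniformly in the reactor and the initial values.*

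(iv) *The same holds for closed plane reactors.*

(v) *$\sigma_K(0)=0$.*

*Proof.* Clearly (ii) implies (i), and (i) implies (v) by Property 1. The box $K$ is forward invariant by Nagumo's theorem. Thus (ii) implies (iii) by Property 0, and (iii) implies (iv).

Assume (iv), with a nonincreasing bound $\beta(t)\to0$. Apply Property 4 with $S=K$, $S_0$ empty and $Z_t=K\cap B_{\beta(t)}$. By Property 5, every $(\varepsilon,0)$-pattern $X\subset K$ satisfies $|X|\le\beta(t)+\varepsilon te^{Lt}$ for all $t$. This proves (v).

Assume (v). Starting from $K$, apply Property 3(b) repeatedly with $r=0$ and $R_1=1,\frac12,\frac13,\dots$. This gives an infinite sequence of arrows whose boxes shrink to $\{0\}$. Property 2 gives (ii). ∎

## 3. Remarks on pseudo-convex Lyapunov functions

In this section $q=1$.

The convex, pseudo-convex, strictly quasi-convex and quasi-convex functions form a strict hierarchy [11, §3]. Property 1 used only quasi-convexity, so all four classes supply strict $C^1$ Lyapunov functions for exactly the same systems. This cannot be proved by rescaling a given function, because convex sublevel sets need not be those of any convex function [9]. The proof of Theorem 1 constructs new sublevel sets.

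In the autonomous case, the criterion of [11, Theorem 3] makes every ball about $0$ invariant. Our Theorem 3 identifies what is gained when balls are replaced by general convex sets. Arbitrarily small compact convex invariant neighborhoods of $0$ exist if and only if the zero solution of (1.4) is Lyapunov stable in the maximum norm, with respect to initial and inlet values, uniformly over all reactors.

The inlets cannot be omitted from Theorem 2. Consider the globally asymptotically stable system of [1],

$$\dot y=-y+yz,\qquad\dot z=-z.$$

In any closed reactor with initial values in $B_R$, the scalar maximum principle gives $|z|\le Re^{-t}$ and $|y|\le Re^{R-t}$. The necessary condition of [8] also holds. However, for every $s$,

$$f(s,2)+\big((0,4)-(s,2)\big)=0.$$

Thus $\sigma(4)=\infty$, and there is no pseudo-convex Lyapunov function on $E^2$.

Nor can (1.3) be weakened to strict decrease along trajectories. Let $P\subset E^2$ be a convex body symmetric about $0$, with $C^{1,1}$ boundary, whose set $G$ of extreme points is closed and totally disconnected. Such a body is obtained by taking the curvature constant on a symmetric Cantor set of positive length and zero elsewhere. Let $U$ be half the square of the gauge of $P$, let $J$ be rotation through a right angle, and put

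$$f(x)=J\nabla U(x)-\operatorname{dist}(x,G)\,x.$$

Then $f$ is locally Lipschitz and $f'\nabla U=-2\operatorname{dist}(x,G)\,U$. No trajectory stays in $G$ for an interval of time, since $f\ne0$ there. So the convex function $U$ decreases strictly along every nonzero trajectory. Yet any $C^1$ pseudo-convex function $V$ attains its maximum over $P$ at a point of $G$. At that point $f$ is tangent to $\partial P$, and hence $f'\nabla V=0$. By Theorem 4 with $K=2P$, solutions of closed reactors do not tend to zero uniformly.

Finally, all our converse statements concern estimates that are uniform over domains. They make no assertion about one prescribed domain. For $q>1$ they also allow the ratios of the diffusion coefficients to vary in space, and we do not settle the case of one fixed nonscalar diffusion matrix.
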